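# Sharp bounds on the subthreshold variability of conductance-based neurons with temporally structured synchronous inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker, Li, Priebe, Seidemann and Taillefumier obtained closed forms for the stationary voltage mean and variance of a conductance-based neuron under two idealizations: synapses act instantaneously, and synchronous inputs arrive at exactly the same time. We remove both. Our drive is a stationary Poisson process of events with arbitrary excitatory and inhibitory conductance waveforms, which covers synaptic kinetics, jitter, bursts, lags and shot-noise rate fluctuations. Neglecting reset, we derive exact moment identities from which the earlier formulas follow as a limit. For independent excitation and inhibition, we then prove that the instantaneous variance formula, evaluated at the true mean voltage, bounds the variance for every temporal structure, provided that the dimensionless event weights are at most $\ln 2$. This constant is sharp, and we find the optimal correction for larger weights. With correlated excitation and inhibition, the same formula is an upper bound for total event weights up to $(\ln 2)/3$. For weights up to $0.3$ in the independent case, or $1/6$ in general, the supremum of the variance over all temporal structures equals its value for instantaneous, independent excitation and inhibition. A separate bound, with nonoptimal constants, covers arbitrary stationary conductances and instantaneous resets.

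## I. Introduction

The membrane voltage of cortical neurons fluctuates by several millivolts in awake animals [3]. Becker *et al.* [1] asked what input statistics such fluctuations require. They modeled the synaptic drive as a compound Poisson process and computed the first two stationary voltage moments in the limit of instantaneous synapses. Their formulas show that weak, independent synapses produce too little variance, whereas modest synchrony produces enough. Becker, Baccelli and Taillefumier [2] extended the calculation to all mixed moments of a feedforward population.

Both works collapse each synchronous event to a single instant. In cortex, spiking correlations extend over tens of milliseconds or more [4], inhibition lags excitation [5], and the timescale of synchrony affects the neuronal response [6]. Jitter was examined by simulation in [1], and [2] leaves open how far the formulas apply when synchrony has a timescale of its own.

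Two existing approaches handle temporal structure. The first gives exact integral expressions for the moments under filtered Poisson conductances [7–9]. These require the full time course of the input and do not make apparent how the variance compares with the instantaneous formula. The second linearizes the dynamics around the mean conductance [10, 11], and has recently been applied to lagged and rate-modulated inputs [12]. In the linearized model, it is elementary that spreading an excitatory input in time reduces its variance. However, linearization discards the multiplicative noise, and simulations show that it can fail badly for correlated inputs [13].

Here we compare temporally structured and instantaneous inputs without approximation. Our main result is that the variance formula of [1] remains true *as an inequality* for all waveforms and all rates, when excitation and inhibition are independent and event weights do not exceed $\ln 2$. Above $\ln 2$ this inequality can fail, and we determine the optimal replacement (Theorem 2). Under stricter bounds on the weights, we allow arbitrary excitation–inhibition lags (Theorem 3) and find the exact supremum of the variance over all temporal structures (Theorem 4). These results rest on exact identities that extend those of [1] (Theorem 1).

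Theorems 1–4 assume Poisson event times and neglect reset. Theorem 5 drops both assumptions at the price of a constant factor. It gives conditions on the input spectra under which variability must vanish in stationary recurrent networks.

Throughout, $\alpha\in\{\mathrm e,\mathrm i\}$ denotes excitation or inhibition, $\mathbb E$ and $\mathbb V$ denote expectation and variance, and $y_+=\max(y,0)$. Proofs are given in the appendices.

## II. Stochastic modeling and analysis

### A. Conductance-based neurons

As in [1], the voltage obeys

$$
\dot V=-V/\tau+h_{\mathrm e}(V_{\mathrm e}-V)+h_{\mathrm i}(V_{\mathrm i}-V), \tag{1}
$$

where $\tau$ is the passive time constant and $h_\alpha\ge0$ are conductances divided by the capacitance. The reversal potentials satisfy $V_{\mathrm i}<V_{\mathrm L}=0<V_{\mathrm e}$, and we set $\Delta=V_{\mathrm e}-V_{\mathrm i}$. A constant current can be absorbed by shifting the voltage, provided that the resting potential stays between $V_{\mathrm i}$ and $V_{\mathrm e}$.

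For locally integrable conductances, Eq. (1) has a unique bounded solution on $\mathbb R$, with values in $[V_{\mathrm i},V_{\mathrm e}]$. When no time is indicated, $V$ is this solution at time $0$.

### B. Temporally structured synchrony as a Poisson cluster drive

A *waveform* is a pair $\phi=(\phi_{\mathrm e},\phi_{\mathrm i})$ of nonnegative integrable functions of time. Its dimensionless weights are $W_\alpha=\int\phi_\alpha$ and $W=W_{\mathrm e}+W_{\mathrm i}$. Let $\nu$ be a $\sigma$-finite measure on a space of waveforms for which $(t,\phi)\mapsto\phi(t)$ is measurable. We write $\nu[f]=\int f\,\mathrm d\nu$ and assume $0<\nu[W]<\infty$. A *cluster drive* is

$$
h_\alpha(t)=\sum_n\phi_{n,\alpha}(t-T_n), \tag{2}
$$

where $\{(T_n,\phi_n)\}$ is a Poisson process with intensity $\mathrm dt\otimes\nu$. The mean conductances are $\bar h_\alpha=\nu[W_\alpha]$, and we set $\bar h=1/\tau+\bar h_{\mathrm e}+\bar h_{\mathrm i}$. We call excitation and inhibition *independent* if $W_{\mathrm e}W_{\mathrm i}=0$. All conditions on weights are understood $\nu$-almost everywhere.

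The all-or-none model of [1] is the case $\phi_\alpha=(W_\alpha/\tau_{\mathrm s})\mathbf 1_{[0,\tau_{\mathrm s}]}$, with $\nu[\cdot]$ corresponding to $b\,\mathbb E_{\mathrm{ei}}[\cdot]$ there. In general, a waveform sums the conductance transients of all the spikes in an event, each with its own strength, kinetics and delay. Thus Eq. (2) includes jittered synchrony [14], spike trains with shot-noise rates, and subcritical linear Hawkes inputs [15]. No exchangeability is assumed.

### C. Instantaneous reference formulas

Define the efficacies

$$
a_{\alpha,1}=\tau\,\nu\big[1-e^{-W_\alpha}\big],\qquad
a_{\alpha,2}=\frac\tau2\,\nu\big[1-e^{-2W_\alpha}\big],\qquad
a_{\alpha,12}=\frac\tau2\,\nu\big[(1-e^{-W_\alpha})^2\big], \tag{3}
$$

with $a_j=a_{\mathrm e,j}+a_{\mathrm i,j}$ for $j=1,2$, and set

$$
m_0=\frac{a_{\mathrm e,1}V_{\mathrm e}+a_{\mathrm i,1}V_{\mathrm i}}{1+a_1},\qquad
\mathcal V(c)=\frac{a_{\mathrm e,12}(V_{\mathrm e}-c)^2+a_{\mathrm i,12}(V_{\mathrm i}-c)^2}{1+a_2}. \tag{4}
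$$

These quantities depend on the event rates and weights, but not on the shapes of the waveforms. For instantaneous, independent excitation and inhibition, the main result of [1] reads $\mathbb E[V]=m_0$ and $\mathbb V[V]=\mathcal V(m_0)$.

### D. Moment calculations

Write $m=\mathbb E[V]$. The driving forces are $U_{\mathrm e}=V_{\mathrm e}-V$ and $U_{\mathrm i}=V-V_{\mathrm i}$, with means $z_\alpha=\mathbb E[U_\alpha]$.

Given a waveform $\phi$ and an age $u\in\mathbb R$, let $V^+$ be the voltage at time $0$ when the event $(-u,\phi)$ is added to the drive. Let $U^+_\alpha$ be the corresponding driving forces, and define

$$
x_\alpha=\exp\Big(-\int_{-\infty}^u\phi_\alpha\Big),\qquad
D_\alpha=U_\alpha^+-x_\alpha U_\alpha,\qquad
\mathrm d\mu_\alpha=\tau\,\phi_\alpha(u)\,\mathrm du\,\nu(\mathrm d\phi). \tag{5}
$$

If the type-$\alpha$ conductance delivered so far by the added event had arrived alone and all at once at time $0$, the driving force would be $x_\alpha U_\alpha$. The variable $D_\alpha$ measures the departure from that situation.

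**Theorem 1.** *For every cluster drive, $D_\alpha\ge0$ and*

$$
m=m_0+\frac{d_{\mathrm e}-d_{\mathrm i}}{1+a_1},\qquad
\mathbb V[V]=\mathcal V(m)-\frac{R}{1+a_2}, \tag{6}
$$

*where*

$$
d_\alpha=\int\mathbb E[D_\alpha]\,\mathrm d\mu_\alpha,\qquad
R=\sum_\alpha\int\mathbb E\big[D_\alpha(2x_\alpha U_\alpha+D_\alpha-z_\alpha)\big]\,\mathrm d\mu_\alpha .
$$

*Moreover, $d_{\mathrm e}+d_{\mathrm i}\le\Delta\varepsilon$ and $|R|\le2\Delta^2\varepsilon$, where*

$$
\varepsilon=\tau\,\nu\bigg[\iint\Big(\frac12\sum_\alpha\phi_\alpha(u)\phi_\alpha(u')\big(1-e^{-\bar h|u-u'|}\big)+\phi_{\mathrm e}(u)\phi_{\mathrm i}(u')\,e^{-|u-u'|/\tau}\Big)\mathrm du\,\mathrm du'\bigg]. \tag{7}
$$

The first term of $\varepsilon$ measures the temporal spread of each conductance, and the second measures their overlap. We prove Theorem 1 in Appendix B. Appendix C uses the same balance relation to recover the full formulas of [1], including their cross-correlation term, with error $O(\tau_{\mathrm s})$.

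## III. Comparison with instantaneous synchrony

### A. For independent conductances, the instantaneous formula is an upper bound up to weight ln 2

The integrand of $R$ has no fixed sign along trajectories. Its expectation can nevertheless be controlled, because $D_\alpha$ and $U_\alpha$ are positively correlated when excitation and inhibition are independent. Define

$$
\chi(W)=\begin{cases}(1-e^{-W})^2,&W\le\ln2,\\[2pt] \tfrac14+\tfrac12(W-\ln2),&W>\ln2 .\end{cases}
$$

**Theorem 2.** *For every cluster drive with independent excitation and inhibition,*

$$
\mathbb V[V]\le\frac{\nu[\chi(W_{\mathrm e})]\,(V_{\mathrm e}-m)^2+\nu[\chi(W_{\mathrm i})]\,(V_{\mathrm i}-m)^2}{2(1+a_2)/\tau}. \tag{8}
$$

*In particular, $\mathbb V[V]\le\mathcal V(\mathbb E[V])$ whenever $W\le\ln2$.*

*The function $\chi$ is optimal at every point. For each $w>0$, there are purely excitatory drives with $W=w$ for which the ratio of the two sides of Eq. (8) is arbitrarily close to one. Consequently, $\mathbb V[V]\le\mathcal V(\mathbb E[V])$ fails for some drive at every weight $w>\ln2$.*

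The bound is proved in Appendix D and its optimality in Appendix E.

The threshold has a simple interpretation. In a neuron otherwise at rest, a unit of excitatory conductance contributes to $\int V^2\,\mathrm dt$ in proportion to $V(V_{\mathrm e}-V)$, which peaks at $V_{\mathrm e}/2$. An impulse of weight $\ln2$ brings the voltage exactly there. Any further conductance is best spent holding the voltage at that level.

### B. The bound extends to correlated excitation and inhibition

Suppose now that an event may contain both conductances, in any temporal arrangement. Let $W_{\max}\in(0,\infty]$ be the essential supremum of $W$, and set

$$
\theta=\max\Big\{e^{-W_{\max}},\ \min_{\alpha:\,\bar h_\alpha>0}\frac{\nu[W_\alpha e^{-2W}]}{\nu[W_\alpha]}\Big\}.
$$

The second expression is close to one when most of the conductance comes from small events, even if the weights are unbounded. For $0<\gamma\le1$, define

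$$
\chi_\gamma(W)=(1-e^{-W})^2+\frac12\int_0^W(1-2\gamma e^{-v})_+^2\,\mathrm dv ,
$$

so that $\chi_1=\chi$.

**Theorem 3.** *For every cluster drive, Eq. (8) holds with $\chi_{\theta^2}$ in place of $\chi$. In particular, $\mathbb V[V]\le\mathcal V(\mathbb E[V])$ whenever $W\le(\ln2)/3$.*

The proof is in Appendix D.

### C. Instantaneous synchrony is extremal for small events

Theorems 2 and 3 involve the true mean $m$, which is measurable but depends on the waveforms. For small enough events, the remainder $R$ also compensates for the shift from $m_0$ to $m$ (Appendix F).

**Theorem 4.** *Fix the joint intensity measure of the weights $(W_{\mathrm e},W_{\mathrm i})$, and assume one of the following:*

1. *There is no inhibition, and $W\le\ln2$.*
2. *Excitation and inhibition are independent, and $W\le0.3$.*
3. *$W\le1/6$.*

*Then, over all cluster drives with these weights,*

$$
\sup\mathbb V[V]=\mathcal V(m_0). \tag{9}
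$$

*The supremum is approached by brief waveforms whose excitatory and inhibitory parts are far apart in time.*

Becker *et al.* found that simultaneous excitation and inhibition lower the variance, and suggested that a lag might cancel or reverse this effect [1]. For $W\le1/6$, Theorem 4 shows that long lags cancel it in the limit. It also shows that no lag raises the variance above its value for instantaneous, independent conductances.

### D. Variability in stationary networks is controlled by input spectra and firing rate

Inputs generated by a recurrent network need not be cluster drives. Let $(h_{\mathrm e},h_{\mathrm i})$ now be any jointly stationary, measurable, nonnegative processes with finite means $\bar h_\alpha$. Define $\bar h$ as before, and set

$$
m_*=\frac{\bar h_{\mathrm e}V_{\mathrm e}+\bar h_{\mathrm i}V_{\mathrm i}}{\bar h},\qquad
\sigma_\alpha^2=\mathbb V\Big[\int_0^\infty e^{-\bar hs}h_\alpha(-s)\,\mathrm ds\Big].
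$$

**Theorem 5.** *Let $\tilde V(t)\in[V_{\mathrm i},V_{\mathrm e}]$, $t\in\mathbb R$, solve Eq. (1) except at spike times, where it may jump arbitrarily. Assume that the spikes form a stationary point process of finite rate $r$, with any dependence on the inputs. Then*

$$
\mathbb E\big[(\tilde V(0)-m_*)^2\big]^{1/2}\le\Delta\Big(6(\sigma_{\mathrm e}+\sigma_{\mathrm i})+2\sqrt{r/\bar h}\Big). \tag{10}
$$

The proof is in Appendix G.

To apply the theorem, consider $K_\alpha$ inputs with rate $r_\alpha$, weight $w_\alpha$ and nonnegative kernels of unit mass. Suppose that their spectral densities are at most $Fr_\alpha$, where $F=1$ corresponds to Poisson trains. Suppose also that the cross-spectral densities within each type are at most $\rho Fr_\alpha$ in modulus, at all frequencies. The spectral density $S_\alpha$ of $h_\alpha$ is then at most $w_\alpha^2K_\alpha r_\alpha F(1+K_\alpha\rho)$. Since $\bar h\ge K_\alpha r_\alpha w_\alpha$,

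$$
\sigma_\alpha^2=\int\frac{S_\alpha(\xi)}{\bar h^2+\xi^2}\frac{\mathrm d\xi}{2\pi}\le\frac12w_\alpha F(1+K_\alpha\rho).
$$

Hence, along any sequence of such networks with $\Delta$, $F$, $K_\alpha\rho$ and $r/r_{\mathrm e}$ bounded,

$$
\mathbb V[\tilde V(0)]=O\Big(w_{\mathrm e}+w_{\mathrm i}+\frac1{K_{\mathrm e}w_{\mathrm e}}\Big).
$$

This vanishes both for the balanced scaling $w\sim K^{-1/2}$ and for the logarithmic scaling of [16].

## IV. Discussion

### A. Synchrony modeling and moment analysis

Cluster representations of correlated spiking are standard [14, 15]. The integral formulas in Appendix A are a direct extension of those in [7–9], and we do not claim them as new. The Mecke formula was applied to membrane voltages in [8], and a related add-one-event identity appears in [17]. Our balance relation plays the role that the "Poisson arrivals see time averages" principle plays in [2].

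To our knowledge, the new steps are the decomposition (6) and the control of its remainder by correlation inequalities. These give closed-form bounds that hold for all waveforms at once. The failure above $\ln2$ shows that the comparison does not follow from a general principle that smoothing reduces variance.

### B. Biophysical relevance

Take the values $V_{\mathrm e}=60$ mV and $V_{\mathrm i}=-10$ mV from [1]. Consider independent Poisson synapses with weights $w_{\mathrm e}\le0.001$ and $w_{\mathrm i}\le0.004$. Since $a_{\alpha,12}\le\tanh(w_\alpha/2)\,a_{\alpha,2}$, Theorem 2 gives

$$
\mathbb V[V]\le\max_\alpha\,\tanh(w_\alpha/2)\,z_\alpha^2\le1.8\ \mathrm{mV}^2
$$

whenever $0\le m\le20$ mV. This holds for any input numbers, rates and synaptic kinetics, and lies below the range of $4$–$9\ \mathrm{mV}^2$ quoted in [1].

The correction above $\ln2$ is negligible for weak synchrony. For aggregate weight one, the infinite-input model of [1] has excitatory weight intensity $r_{\mathrm e}\beta_{\mathrm e}W^{-1}(1-W)^{\beta_{\mathrm e}-1}\mathrm dW$ on $(0,1)$, with $\beta_{\mathrm e}=1/\rho_{\mathrm e}-1$. Then

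$$
\nu\big[\chi(W)-(1-e^{-W})^2\big]\le\tfrac12\nu[(W-\ln2)_+]\le\tfrac12r_{\mathrm e}(1-\ln2)^{\beta_{\mathrm e}},
$$

which is below $10^{-16}r_{\mathrm e}$ for a spiking correlation $\rho_{\mathrm e}=0.03$.

### C. Limitations of the approach

First, $\ln2$ and $\chi$ are optimal, but we make no such claim for the constants $(\ln2)/3$, $0.3$ and $1/6$, or for those in Eq. (10). Second, the weight of an event counts all of its spikes, however widely spread, so Eq. (8) can be loose for a particular slow input. Third, our upper bounds do not retain the cancellation between simultaneous excitation and inhibition. Fourth, Theorem 5 excludes refractory clamping and nonlinear spike-initiation currents, such as those simulated in [13]. Finally, we do not explain how a network generates synchrony.

## Appendix A: Voltage representation and Poisson tools

Let $\beta$ range over $\{\mathrm L,\mathrm e,\mathrm i\}$. Put $h_{\mathrm L}=1/\tau$, $h=\sum_\beta h_\beta$ and $M(s)=\int_{-s}^0h$. For a bounded function $f(s,\beta)$, define

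$$
\langle f\rangle=\sum_\beta\int_0^\infty f(s,\beta)\,h_\beta(-s)\,e^{-M(s)}\,\mathrm ds .
$$

Since $M(s)\ge s/\tau$, this is an average with respect to a random probability measure. Variation of constants and direct integration give

$$
V=\langle V_\beta\rangle,\qquad\langle\mathbf 1_{\{s>t\}}\rangle=e^{-M(t)}. \tag{A1}
$$

Label each event by $\omega=(u,\phi)$, with $u=-T$. The events form a Poisson process $\Pi$ with intensity $\lambda=\mathrm du\otimes\nu$. We use three standard facts [18, Theorems 3.9, 4.1, 4.4 and 20.4].

* **Laplace functional.** For measurable $g\ge0$, $\mathbb E\,e^{-\sum_{\omega\in\Pi}g(\omega)}=\exp\big(-\int(1-e^{-g})\,\mathrm d\lambda\big)$.
* **Mecke formula.** For measurable $G\ge0$, $\mathbb E\sum_{\omega\in\Pi}G(\omega,\Pi)=\int\mathbb E\,G(\omega,\Pi+\delta_\omega)\,\lambda(\mathrm d\omega)$. The same holds for sums over ordered pairs of distinct points, with two points added and $\lambda\otimes\lambda$ in place of $\lambda$.
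* **Harris–FKG inequality.** Let $B$ be a measurable set of events. Suppose that two bounded functionals of $\Pi$ are both nondecreasing under addition of a point in $B$, and both nonincreasing under addition of a point outside $B$. Then their covariance is nonnegative.

For an event $(u,\phi)$, set $\Phi_\alpha(s)=\int_0^s\phi_\alpha(u-t)\,\mathrm dt$ and $\Phi=\Phi_{\mathrm e}+\Phi_{\mathrm i}$. Thus $\Phi\le W$ and $x_\alpha=e^{-\Phi_\alpha(\infty)}$. Define $k_{\mathrm L}(s|t)=1/\tau$ and

$$
k_\alpha(s|t)=\int\phi_\alpha(u-s)\,e^{-\Phi(s)-\Phi(t)}\,\mathrm d\lambda,\qquad
\Lambda(s,t)=\frac{s+t}\tau+\int\big(1-e^{-\Phi(s)-\Phi(t)}\big)\,\mathrm d\lambda .
$$

The first two facts give

$$
\mathbb E\big[h_\beta(-s)e^{-M(s)}\big]=k_\beta(s|0)\,e^{-\Lambda(s,0)}, \tag{A2}
$$

$$
\mathbb E\big[h_\beta(-s)h_{\beta'}(-t)e^{-M(s)-M(t)}\big]=\big(k_\beta(s|t)\,k_{\beta'}(t|s)+j_{\beta\beta'}(s,t)\big)e^{-\Lambda(s,t)}. \tag{A3}
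$$

The term $j_{\beta\beta'}\ge0$ arises when both factors come from the same event. It equals $\int\phi_\beta(u-s)\phi_{\beta'}(u-t)e^{-\Phi(s)-\Phi(t)}\mathrm d\lambda$ for synaptic indices, and zero if either index is $\mathrm L$.

## Appendix B: Proof of Theorem 1

*Balance relation.* For a polynomial $P$, stationarity gives $\mathbb E\int_0^1P'(V(t))\dot V(t)\,\mathrm dt=0$. The integrand is stationary and integrable, so by Eq. (1),

$$
\mathbb E[VP'(V)]=\tau\sum_\alpha\mathbb E\big[h_\alpha(0)(V_\alpha-V)P'(V)\big].
$$

Since $h_\alpha(0)=\sum_{(u,\phi)\in\Pi}\phi_\alpha(u)$, the Mecke formula yields

$$
\mathbb E[VP'(V)]=\sum_\alpha\int\mathbb E\big[(V_\alpha-V^+)P'(V^+)\big]\,\mathrm d\mu_\alpha. \tag{B1}
$$

All integrands here are bounded, and $\mu_\alpha$ has finite mass $\tau\bar h_\alpha$. Taking $P'(y)=1$ and $P'(y)=y-m$ gives

$$
m=\int\mathbb E[U^+_{\mathrm e}]\,\mathrm d\mu_{\mathrm e}-\int\mathbb E[U^+_{\mathrm i}]\,\mathrm d\mu_{\mathrm i},\qquad
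\mathbb V[V]=\sum_\alpha\int\mathbb E\big[U_\alpha^+(z_\alpha-U_\alpha^+)\big]\,\mathrm d\mu_\alpha. \tag{B2}
$$

*Identities.* For continuous $g$, the substitution $v=\int_{-\infty}^u\phi_\alpha$ shows that

$$
\int g(x_\alpha)\,\mathrm d\mu_\alpha=\tau\,\nu\Big[\int_0^{W_\alpha}g(e^{-v})\,\mathrm dv\Big]. \tag{B3}
$$

The choices $g(x)=x$, $x^2$ and $x(1-x)$ give $a_{\alpha,1}$, $a_{\alpha,2}$ and $a_{\alpha,12}$, respectively.

Insert $U_\alpha^+=x_\alpha U_\alpha+D_\alpha$ into Eq. (B2). The first relation becomes

$$
m=a_{\mathrm e,1}z_{\mathrm e}-a_{\mathrm i,1}z_{\mathrm i}+d_{\mathrm e}-d_{\mathrm i},
$$

which is the mean identity. For the second, use $\mathbb E[U_\alpha^2]=z_\alpha^2+\mathbb V[V]$. Dropping the index $\alpha$,

$$
\mathbb E[U^+(z-U^+)]=x(1-x)z^2-x^2\,\mathbb V[V]-\mathbb E[D(2xU+D-z)].
$$

Integrating and summing over $\alpha$ gives the variance identity.

*Sign of $D_\alpha$.* We treat $\alpha=\mathrm e$. Here and below, the other case follows by exchanging the two types and changing the sign of all voltages.

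Let $p_\alpha(s)=\int_0^s\phi_\alpha(u-t)e^{-\Phi(t)}\mathrm dt$, so that $e^{-\Phi}+p_{\mathrm e}+p_{\mathrm i}=1$. Apply the first relation in Eq. (A1) to the augmented drive, and use the second to rewrite the terms containing $\phi$. This gives

$$
V^+=\big\langle V_\beta e^{-\Phi(s)}+V_{\mathrm e}p_{\mathrm e}(s)+V_{\mathrm i}p_{\mathrm i}(s)\big\rangle. \tag{B4}
$$

Therefore

$$
D_{\mathrm e}=\langle f\rangle,\qquad f(s,\beta)=(V_{\mathrm e}-V_\beta)\big(e^{-\Phi(s)}-x_{\mathrm e}\big)+\Delta\,p_{\mathrm i}(s). \tag{B5}
$$

We have $0\le V_{\mathrm e}-V_\beta\le\Delta$, and $\Phi\ge\Phi_{\mathrm e}$ implies $p_{\mathrm e}\le1-x_{\mathrm e}$. Hence

$$
f\ge(V_{\mathrm e}-V_\beta)(1-p_{\mathrm e}-x_{\mathrm e})\ge0 .
$$

*Size of the corrections.* The inequalities $e^{-\Phi(s)}-x_{\mathrm e}\le\Phi_{\mathrm e}(\infty)-\Phi_{\mathrm e}(s)$ and $p_{\mathrm i}\le\Phi_{\mathrm i}$ give

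$$
f\le\Delta\int_0^\infty\big(\phi_{\mathrm e}(u-t)\mathbf 1_{\{s<t\}}+\phi_{\mathrm i}(u-t)\mathbf 1_{\{s>t\}}\big)\,\mathrm dt .
$$

Jensen's inequality and $M(t)\ge t/\tau$ give $e^{-\bar ht}\le\mathbb E\,e^{-M(t)}\le e^{-t/\tau}$. With Eq. (A1), we obtain

$$
\mathbb E[D_{\mathrm e}]\le\Delta\int_0^\infty\big(\phi_{\mathrm e}(u-t)(1-e^{-\bar ht})+\phi_{\mathrm i}(u-t)e^{-t/\tau}\big)\,\mathrm dt .
$$

Integrating against $\mu_{\mathrm e}$ and adding the inhibitory counterpart gives $d_{\mathrm e}+d_{\mathrm i}\le\Delta\varepsilon$. Finally, $|2xU+D-z|=|xU+U^+-z|\le2\Delta$, so $|R|\le2\Delta(d_{\mathrm e}+d_{\mathrm i})$. ∎

## Appendix C: Limit of instantaneous synapses

Let $\phi_\alpha=(W_\alpha/\tau_{\mathrm s})\mathbf 1_{[0,\tau_{\mathrm s}]}$, with a fixed joint intensity of weights. Set $x=x_{\mathrm e}x_{\mathrm i}$ and $V_\phi=(W_{\mathrm e}V_{\mathrm e}+W_{\mathrm i}V_{\mathrm i})/W$. Equation (B4) becomes

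$$
V^+=\big\langle V_\beta e^{-\Phi(s)}+V_\phi(1-e^{-\Phi(s)})\big\rangle .
$$

For $0\le u\le\tau_{\mathrm s}$, we have $e^{-\Phi(s)}=x$ whenever $s\ge\tau_{\mathrm s}$. Since $\mathbb E\langle\mathbf 1_{\{s<\tau_{\mathrm s}\}}\rangle\le\bar h\tau_{\mathrm s}$,

$$
\mathbb E\big|V^+-xV-(1-x)V_\phi\big|\le\Delta\bar h\tau_{\mathrm s}.
$$

Insert this estimate into Eq. (B1) with the same two choices of $P'$, and substitute $v=-\ln x$ as in Eq. (B3). Up to errors $O(\tau_{\mathrm s})$,

$$
m=\frac{\nu[(1-e^{-W})V_\phi]}{1/\tau+\nu[1-e^{-W}]},\qquad
\mathbb V[V]=\frac{\nu[(1-e^{-W})^2(V_\phi-m)^2]}{2/\tau+\nu[1-e^{-2W}]} .
$$

These are the formulas of [1] in their factorized form.

## Appendix D: Correlation inequalities and variance bounds

**Lemma.** *For $\mu_\alpha$-almost every event,*

$$
\mathbb E[D_\alpha U_\alpha]\ge\gamma\,z_\alpha\,\mathbb E[D_\alpha]. \tag{D1}
$$

*Here one may take $\gamma=1$ for independent excitation and inhibition, and $\gamma=\theta^2$ in general.*

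*Proof in the independent case.* Take $\alpha=\mathrm e$, so that the added event has $W_{\mathrm i}=0$. Let $V^{[t]}$ be the value at time $0$ of the solution of Eq. (1) started from $V_{\mathrm e}$ at time $-t$. Variation of constants gives

$$
V_{\mathrm e}-V^{[t]}=\big\langle(V_{\mathrm e}-V_\beta)\mathbf 1_{\{s<t\}}\big\rangle .
$$

Since $e^{-\Phi(s)}-x_{\mathrm e}=\int_s^\infty\phi_{\mathrm e}(u-t)e^{-\Phi(t)}\mathrm dt$, Eq. (B5) becomes

$$
D_{\mathrm e}=\int_0^\infty\phi_{\mathrm e}(u-t)\,e^{-\Phi(t)}\big(V_{\mathrm e}-V^{[t]}\big)\,\mathrm dt. \tag{D2}
$$

Let $y$ be a solution of Eq. (1) with values in $[V_{\mathrm i},V_{\mathrm e}]$. Adding a conductance $g\ge0$ of type $\alpha$ changes $y$ by an amount $\zeta$ that solves

$$
\dot\zeta=-(h+g)\zeta+g\,(V_\alpha-y).
$$

For both $V$ and $V^{[t]}$, the homogeneous part of $\zeta$ vanishes. Thus $\zeta\ge0$ for added excitation and $\zeta\le0$ for added inhibition.

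By Eq. (D2), $D_{\mathrm e}$ and $U_{\mathrm e}$ are therefore both nonincreasing in excitatory events and nondecreasing in inhibitory events. We set both to zero on the null set where $h$ is not locally integrable, which is unaffected by adding an event. The Harris–FKG inequality gives Eq. (D1) with $\gamma=1$.

*Proof in the general case.* The inequality $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$ gives

$$
\Lambda(s,t)\le\Lambda(s,0)+\Lambda(t,0).
$$

From $\Phi\le W$, we also have

$$
k_\alpha(s|t)\ge e^{-W_{\max}}k_\alpha(s|0),\qquad k_\alpha(s|t)\ge\nu[W_\alpha e^{-2W}],\qquad k_\alpha(s|0)\le\nu[W_\alpha].
$$

Hence $k_\beta(s|t)\ge\theta\,k_\beta(s|0)$ for all $\beta$. Drop $j_{\beta\beta'}$ from Eq. (A3) and compare with Eq. (A2). For all bounded $f,g\ge0$, this gives

$$
\mathbb E[\langle f\rangle\langle g\rangle]\ge\theta^2\,\mathbb E\langle f\rangle\,\mathbb E\langle g\rangle .
$$

Apply this with $f$ from Eq. (B5) and $g=V_{\mathrm e}-V_\beta$. ∎

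*Proof of Eq. (8) and Theorem 3.* By Eq. (D1) and Jensen's inequality,

$$
\mathbb E[D(2xU+D-z)]\ge(2\gamma x-1)\,z\,\mathbb E[D]+\mathbb E[D]^2\ge-\tfrac14(1-2\gamma x)_+^2\,z^2. \tag{D3}
$$

The last step minimizes over $\mathbb E[D]\ge0$. Integrating with Eq. (B3) gives

$$
-R\le\frac\tau2\sum_\alpha z_\alpha^2\;\nu\big[\chi_\gamma(W_\alpha)-(1-e^{-W_\alpha})^2\big].
$$

Together with Eq. (6), this is Eq. (8) with $\chi_\gamma$ in place of $\chi$.

The functions $\chi_1$ and $\chi$ agree on $[0,\ln2]$. Beyond that, writing $x=e^{-W}$, we have $\chi_1'(W)=2x(1-x)+\frac12(1-2x)^2=\frac12$, so they agree everywhere. Finally, if $W\le(\ln2)/3$, then $2\theta^2x_\alpha\ge2e^{-3W_{\max}}\ge1$, and Eq. (D3) gives $R\ge0$. ∎

## Appendix E: Optimality in Theorem 2

Let all events have the same excitatory waveform $\varphi$, of weight $w$, and occur at rate $b$. Then $0\le V\le V_{\mathrm e}$, and Eq. (B2) gives $m\le b\tau wV_{\mathrm e}$.

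Let $y$ be the response to a single event from rest, so that $\dot y=-y/\tau+\varphi(V_{\mathrm e}-y)$. Adding the background drive changes this response by $\zeta$, where

$$
\dot\zeta=-(h+\varphi)\zeta+h_{\mathrm e}(V_{\mathrm e}-y).
$$

Comparison with $\dot V=-hV+h_{\mathrm e}V_{\mathrm e}$ shows that $0\le V^+-y(u)\le V$. Thus $V^+\to y(u)$ in $L^1$ as $b\to0$, uniformly in $u$. By Eq. (B2),

$$
\lim_{b\to0}\frac{\mathbb V[V]}{b\tau}=\int\varphi\,y\,(V_{\mathrm e}-y)\,\mathrm du. \tag{E1}
$$

With $w'=\min(w,\ln2)$, choose

$$
\varphi=\frac{w'}{\tau_{\mathrm s}}\mathbf 1_{[0,\tau_{\mathrm s}]}+\frac1\tau\mathbf 1_{(\tau_{\mathrm s},\,\tau_{\mathrm s}+\tau(w-w')]},
$$

and let $\tau_{\mathrm s}\to0$. On the first interval, $y-V_{\mathrm e}(1-e^{-v})\to0$ uniformly, where $v$ is the weight delivered so far. The second interval is nonempty only if $w>\ln2$. On it, $\dot y=(V_{\mathrm e}-2y)/\tau$ with an initial value tending to $V_{\mathrm e}/2$, so $y\to V_{\mathrm e}/2$ uniformly. The integral in Eq. (E1) therefore tends to

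$$
V_{\mathrm e}^2\Big(\tfrac12(1-e^{-w'})^2+\tfrac14(w-w')\Big)=\tfrac12V_{\mathrm e}^2\,\chi(w).
$$

The right side of Eq. (8), divided by $b\tau$, has this same limit as $b\to0$. This proves optimality.

By contrast, $\mathcal V(m)/(b\tau)\to\frac12V_{\mathrm e}^2(1-e^{-w})^2$, which is strictly smaller when $w>\ln2$. This proves the last assertion of Theorem 2. ∎

## Appendix F: Proof of Theorem 4

*Upper bound in case 1.* Here $d_{\mathrm i}=a_{\mathrm i,12}=0$, so $m_0\le m\le V_{\mathrm e}$. Theorem 2 gives $\mathbb V[V]\le\mathcal V(m)\le\mathcal V(m_0)$.

*Upper bound in cases 2 and 3.* Take $(w,\gamma)=(0.3,1)$ in case 2 and $(w,\gamma)=(1/6,e^{-1/3})$ in case 3. In each case $W\le w$ and Eq. (D1) holds. Moreover,

$$
we^w\le2\gamma e^{-w}-1,
$$

since the two sides are separated by $0.45$ in case 2 and by $0.2$ in case 3. As $x_\alpha\ge e^{-w}$, the first inequality in Eq. (D3) gives

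$$
R\ge we^w(z_{\mathrm e}d_{\mathrm e}+z_{\mathrm i}d_{\mathrm i}). \tag{F1}
$$

Convexity gives $\mathcal V(m)-\mathcal V(m_0)\le\mathcal V'(m)(m-m_0)$. Using Eq. (6) and discarding negative terms,

$$
\begin{aligned}
(1+a_2)\big(\mathcal V(m)-\mathcal V(m_0)\big)
&\le\frac{2(a_{\mathrm i,12}z_{\mathrm i}-a_{\mathrm e,12}z_{\mathrm e})(d_{\mathrm e}-d_{\mathrm i})}{1+a_1}\\
&\le\frac{2a_{\mathrm i,12}z_{\mathrm i}d_{\mathrm e}+2a_{\mathrm e,12}z_{\mathrm e}d_{\mathrm i}}{1+a_1}.
\end{aligned}\tag{F2}
$$

Let $q=1-e^{-w}$. Then $2a_{\mathrm e,12}\le q\tau\bar h_{\mathrm e}$, and concavity of $1-e^{-W}$ gives $1+a_1\ge(q/w)\tau\bar h$. Next, $k_{\mathrm e}(s|0)\ge e^{-w}\bar h_{\mathrm e}$ and $\Lambda(s,0)\le\bar hs$, so Eq. (A2) yields

$$
z_{\mathrm i}\ge\Delta\,\mathbb E\langle\mathbf 1_{\{\beta=\mathrm e\}}\rangle\ge\Delta e^{-w}\,\bar h_{\mathrm e}/\bar h .
$$

Combining these estimates with $z_{\mathrm e}\le\Delta$,

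$$
\frac{2a_{\mathrm e,12}z_{\mathrm e}}{1+a_1}\le w\Delta\frac{\bar h_{\mathrm e}}{\bar h}\le we^wz_{\mathrm i}.
$$

The same holds with the two types exchanged. By Eq. (F1), the right side of Eq. (F2) is thus at most $R$. Equation (6) now gives $\mathbb V[V]\le\mathcal V(m_0)$.

*Approaching the bound.* For $L>\tau_{\mathrm s}$, choose

$$
\phi_{\mathrm e}=\frac{W_{\mathrm e}}{\tau_{\mathrm s}}\mathbf 1_{[0,\tau_{\mathrm s}]},\qquad\phi_{\mathrm i}=\frac{W_{\mathrm i}}{\tau_{\mathrm s}}\mathbf 1_{[L,L+\tau_{\mathrm s}]} .
$$

The weights are bounded, so $\nu[W^2]<\infty$, and Eq. (7) gives

$$
\varepsilon\le\tau\,\nu[W^2]\big(\bar h\tau_{\mathrm s}+e^{-(L-\tau_{\mathrm s})/\tau}\big).
$$

This tends to zero as $\tau_{\mathrm s}\to0$ and $L\to\infty$. By Theorem 1, $m\to m_0$ and $\mathbb V[V]\to\mathcal V(m_0)$. ∎

## Appendix G: Proof of Theorem 5

Assume $\sigma_{\mathrm e}+\sigma_{\mathrm i}<\infty$, and choose the time unit so that $\bar h=1$. Write $\|\cdot\|$ for the $L^2$ norm, and keep the notation $h_\beta$, $h$, $M$ of Appendix A. Define

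$$
G_\beta(t)=\int_0^\infty e^{-s}h_\beta(t-s)\,\mathrm ds,\qquad Y_\alpha=G_\alpha-\bar h_\alpha,\qquad Y=Y_{\mathrm e}+Y_{\mathrm i}.
$$

These processes are stationary and locally absolutely continuous. They satisfy $\dot G_\beta=h_\beta-G_\beta$, $\sum_\beta G_\beta=1+Y$, $h=1+Y+\dot Y$ and $\|Y\|\le\sigma_{\mathrm e}+\sigma_{\mathrm i}$.

*Voltage without reset.* Let $V$ be the bounded solution of Eq. (1) with the same conductances, and set

$$
Q=\sum_\beta G_\beta(V-V_\beta)=V-m_*+\sum_\alpha Y_\alpha(V-V_\alpha).
$$

Differentiating the first expression gives $\dot Q=-Q+Y\dot V$. With $Z=Y|Y|/2$,

$$
|Y\dot V|\le\Delta|Y|h=\Delta\big(|Y|+2Z+\dot Z\big).
$$

Integrate the equation for $Q$ over $[-T,0]$, and integrate the $\dot Z$ term by parts. By stationarity, the boundary terms at $-T$ tend to zero in probability as $T\to\infty$. Hence, almost surely,

$$
|Q(0)|\le\Delta\Big(\tfrac12Y(0)^2+\int_{-\infty}^0e^t\big(|Y|+\tfrac12Y^2\big)\,\mathrm dt\Big).
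$$

We also have $|V-m_*|\le\Delta$, and $\min(1,a+b+c)\le a+\sqrt b+\sqrt c$ for $a,b,c\ge0$. Therefore

$$
\frac{|V(0)-m_*|}\Delta\le\sum_\alpha|Y_\alpha(0)|+\int_{-\infty}^0e^t|Y|\,\mathrm dt+\frac{|Y(0)|}{\sqrt2}+\Big(\frac12\int_{-\infty}^0e^tY^2\,\mathrm dt\Big)^{1/2}.
$$

Minkowski's inequality gives

$$
\|V(0)-m_*\|\le(2+\sqrt2)\,\Delta\,(\sigma_{\mathrm e}+\sigma_{\mathrm i}). \tag{G1}
$$

*Effect of resets.* Let $A\in[0,\infty]$ be the time since the last spike. Between spikes, $\tilde V-V$ decays at rate $h$, so

$$
|\tilde V(0)-V(0)|\le\Delta e^{-M(A)}.
$$

Since $M(s)-s=Y(0)-Y(-s)+\int_{-s}^0Y$, we have $\|M(s)-s\|\le(s+2)\|Y\|$. For $k\ge0$, the Markov and Chebyshev inequalities give

$$
\mathbb P[M(A)\le k]\le\mathbb P[A\le k+2]+\mathbb P[M(k+2)\le k]\le r(k+2)+\tfrac14(k+4)^2\|Y\|^2 .
$$

Consequently,

$$
\mathbb E\,e^{-2M(A)}=\int_0^\infty2e^{-2k}\,\mathbb P[M(A)\le k]\,\mathrm dk\le\tfrac52r+\tfrac{41}8\|Y\|^2 .
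$$

Combine this with Eq. (G1). Since $2+\sqrt2+\sqrt{41/8}<6$ and $\sqrt{5/2}<2$, restoring the time unit gives Eq. (10). ∎

## References

[1] L. A. Becker, B. Li, N. J. Priebe, E. Seidemann, and T. Taillefumier, Exact analysis of the subthreshold variability for conductance-based neuronal models with synchronous synaptic inputs, Phys. Rev. X **14**, 011021 (2024); arXiv:2304.09280.

[2] L. A. Becker, F. Baccelli, and T. Taillefumier, Subthreshold moment analysis of neuronal populations driven by synchronous synaptic inputs, arXiv:2503.13702 (2025).

[3] A. Y. Y. Tan, Y. Chen, B. Scholl, E. Seidemann, and N. J. Priebe, Nature **509**, 226 (2014).

[4] M. A. Smith and A. Kohn, J. Neurosci. **28**, 12591 (2008).

[5] M. Okun and I. Lampl, Nat. Neurosci. **11**, 535 (2008).

[6] J. J. Pattadkal, R. T. O'Shea, D. Hansel, T. Taillefumier, D. H. Brager, and N. J. Priebe, Synchrony timescales underlie irregular neocortical spiking, Neuron **114**, 724 (2026).

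[7] L. Wolff and B. Lindner, Mean, variance, and autocorrelation of subthreshold potential fluctuations driven by filtered conductance shot noise, Neural Comput. **22**, 94 (2010).

[8] M. Brigham and A. Destexhe, Nonstationary filtered shot-noise processes and applications to neuronal membranes, Phys. Rev. E **91**, 062102 (2015).

[9] N. Privault, Nonstationary shot noise modeling of neuron membrane potentials by closed-form moments and Gram–Charlier expansions, Biol. Cybern. **114**, 499 (2020).

[10] A. Kuhn, A. Aertsen, and S. Rotter, J. Neurosci. **24**, 2345 (2004).

[11] M. J. E. Richardson and W. Gerstner, Neural Comput. **17**, 923 (2005).

[12] Y. Bossard, A. Even, H. M. Martin, and A. Destexhe, Diagnosing mean-field reductions of spiking networks with machine learning: from single-neuron fits to network forecasts, arXiv:2612.33347 (2026).

[13] V. Zhu, G. K. Ocker, and R. Rosenbaum, Empirical scaling laws in balanced networks with conductance-based synapses, arXiv:2605.12404 (2026).

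[14] J. Trousdale, Y. Hu, E. Shea-Brown, and K. Josić, Front. Comput. Neurosci. **7**, 84 (2013).

[15] A. G. Hawkes and D. Oakes, J. Appl. Probab. **11**, 493 (1974).

[16] A. Sanzeni, M. H. Histed, and N. Brunel, Phys. Rev. X **12**, 011044 (2022).

[17] J. Stubenrauch and B. Lindner, Furutsu–Novikov-like cross-correlation–response relations for systems driven by shot noise, arXiv:2405.13508 (2024).

[18] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).
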